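# Worst-Case Optimal Temporal Difference Control with Linearly Approximated Desirability

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case analyses of temporal difference (TD) learning bound errors of prediction, but they do not say how much reward an agent earns by acting on its predictions. This paper gives such a guarantee for KL-regularized control. The agent approximates the *desirability* $e^Q$, in place of the action value $Q$, by a linear function of $k$ arbitrary features, and it learns by a multiplicative TD update. In any environment, including non-Markovian and adversarial ones, it earns the value promised by every weight vector that satisfies a Bellman inequality, up to expected regret $O(B^2k\ln(WXT)/(1-\gamma))$. Here $T$ is the number of steps, $\gamma$ is the discount factor, $B$ bounds rewards and values in units of the temperature, and $W$ and $X$ bound weights and features. The algorithm runs in polynomial time and needs no Bellman completeness, coverage or simulator. A lower bound matches the regret up to logarithmic factors. If $Q$ itself is linear, the same task takes exponentially many steps.

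## 1. Introduction

In reinforcement learning, value functions are estimated so that good actions can be chosen. When values are approximated from features, one would like it to be enough that the features represent a good value function. This assumption is called *realizability*. For linear values it is not enough, since exponentially many samples may be needed (Weisz et al., 2021). Positive results therefore tend to restrict the environment further. A common restriction is *Bellman completeness*, under which the backup of every representable function must again be representable.

Prediction is much better behaved. Schapire and Warmuth (1996) and Li (2008) bounded the prediction errors and temporal differences of linear TD methods on arbitrary sequences. Li motivated these two losses by their role in improving a policy, and closed by asking whether multiplicative updates admit worst-case bounds. The question behind that work is whether a TD method can be guaranteed to *act* well under equally weak assumptions. Such a method has to explore, and accuracy on the visited states does not ensure that it will.

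We show that it can when the objective is KL-regularized and the linear function approximates $e^Q$. The proof has two steps. First, the regret of the control problem is bounded by a sum of temporal differences whose coefficients are affine in the unknown desirability. This turns control, exploration included, into online linear optimization. Second, although the coefficients can be exponentially large, a multiplicative update keeps the distribution over weights log-concave, and their size then enters only through a logarithm.

The result is logarithmic regret, with polynomial dependence on the dimension, horizon and inverse temperature. In a Markov decision process (MDP), realizability of the optimal desirability is the only structural assumption. The same theorem covers games in which the opponent's actions are never observed.

## 2. Preliminaries

Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and $\mathrm{KL}$ is relative entropy. For $p>0$ we write
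$$\varphi(p)=p-1-\ln p,\qquad \psi(p)=(\sqrt p-1)^2 .$$

### 2.1. The Sequential Online Control Model

We add actions to the model of Schapire and Warmuth (1996). Fix $B\ge1$. Each step $t=1,\dots,T$ has three parts:

- The environment presents a *menu*. This is a finite set of actions, a reference distribution $\mu_t$ with full support on it, and a vector $\mathbf x_t(a)\in\mathbb R^k$ of norm at most $X$ for each action.
- The agent chooses a distribution $\pi_t$ and draws $a_t\sim\pi_t$. We write $\mathbf x_t=\mathbf x_t(a_t)$.
- The environment returns a reward $r_t\in[-B,B]$, a discount $\gamma_t\in[0,1]$ and the next menu.

The environment may randomize, keep a hidden state, and react to the entire past. We write $\mathbb E_t$ for expectation given everything determined before $a_t$ is drawn.

The agent's *net reward* is $r_t-\mathrm{KL}(\pi_t\|\mu_t)$. A problem with rewards and values bounded by one and KL coefficient (temperature) $\beta\le1$ is put in this form by taking $B=1/\beta$. Multiplying our regret bounds by $\beta$ restores the original units.

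Two cases have a *horizon parameter* $M$. In the *discounted* case, $\gamma_t=\gamma<1$ for all $t\ge1$, and $M=2/(1-\gamma)$. In the *episodic* case, $\gamma_t=0$ at the last step of an episode and $\gamma_t=1$ otherwise, episodes last at most $H$ steps, and $M=H^2$.

A vector $\mathbf w$ with $\mathbf w^\top\mathbf x_t(a)>0$ for all $a$ defines action values, a state value and a policy:
$$Q^{\mathbf w}_t(a)=\ln \mathbf w^\top\mathbf x_t(a),\qquad V^{\mathbf w}_t=\ln\sum_a\mu_t(a)e^{Q^{\mathbf w}_t(a)},\qquad \pi^{\mathbf w}_t(a)=\mu_t(a)e^{Q^{\mathbf w}_t(a)-V^{\mathbf w}_t}. \tag{1}$$
The coordinates of the weights and features may have either sign.

### 2.2. Previous Work

Precup and Sutton (1997) studied multiplicative TD updates empirically. Sun and Bagnell (2016) extended worst-case prediction bounds to mirror descent and to stable no-regret learners. Like those of Li (2008), their bounds concern prediction only.

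For control, realizability of the optimal action values is known to suffice in deterministic systems (Wen & Van Roy, 2013) and with state aggregation (S. Dong et al., 2019). For general linear values there are statistical (Weisz et al., 2021) and computational (Kane et al., 2022) obstacles.

With KL regularization, Zhao et al. (2025) obtained logarithmic regret in MDPs under Bellman completeness and bounded eluder dimension. Hong et al. (2026) extended their optimistic regression approach to misspecified classes. Zhou et al. (2025) avoid completeness, but assume deterministic transitions and a realizable return distribution. The multi-step algorithm of Foster et al. (2025) resets to earlier states. Van der Laan and Kallus (2026) prove local convergence of soft fitted Q-iteration without completeness. We know of no earlier polynomial regret bound for linear desirability with stochastic transitions under realizability alone.

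Comparing the agent with a guaranteed value is customary in unknown Markov games (Tian et al., 2021) and in robust decision making (Appel & Kosoy, 2025). The reinforcement learning results in those papers are tabular.

Several of our tools are borrowed. Desirability comes from the linearly solvable problems of Todorov (2009), although our Bellman equation is not linear in it. Acting softly on exponentially averaged values appears in the tabular Bayesian algorithm of O'Donoghue (2021). Continuous exponential weights are due to Cover (1991) and Hazan et al. (2007), and their implementation by sampling to Kalai and Vempala (2002). Alternating two learners to absorb a delay is due to Weinberger and Ordentlich (2002).

### 2.3. Algorithm

*Multiplicative TD* (MTD) has a step-size $\eta>0$ and a curvature parameter $c\in[0,1/2]$. It keeps a nonnegative weight function on $\mathbb R^k$ for odd steps and another for even steps. Initially, $P_1$ and $P_2$ are the indicator of the ball $\|\mathbf w\|\le2W$. Step $t$ proceeds as follows.

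1. Set $P_t(\mathbf w)$ to zero unless $\frac12\le\mathbf w^\top\mathbf x_t(a)\le2e^B$ for every action $a$.
2. Let $\mathbf w_t$ be the mean of the density proportional to $P_t$. Play $\pi_t=\pi_t^{\mathbf w_t}$, and write $\hat V_t=V^{\mathbf w_t}_t$ and $\hat Q_t=Q^{\mathbf w_t}_t(a_t)$.
3. Once $\hat V_{t+1}$ has been computed from the other weight function, form the temporal difference $d_t=r_t+\gamma_t\hat V_{t+1}-\hat Q_t$. On the support of $P_t$, set
$$P_{t+2}(\mathbf w)=P_t(\mathbf w)\,e^{\eta G_t(\mathbf w)}, \tag{2}$$
and set it to zero elsewhere. Here
$$G_t(\mathbf w)=d_t\,(\rho_t(\mathbf w)-1)-c\,\psi(\rho_t(\mathbf w)),\qquad \rho_t(\mathbf w)=\frac{\mathbf w^\top\mathbf x_t}{\mathbf w_t^\top\mathbf x_t}.$$

The gradient of $Q^{\mathbf w}_t(a_t)$ at $\mathbf w_t$ is $\mathbf x_t/\mathbf w_t^\top\mathbf x_t$. The first term of $G_t$ therefore tilts the weights in the usual TD(0) direction. Because $G_t$ is concave, every $P_t$ is log-concave. Step 1 keeps all predicted values in $[-\ln2,\,B+\ln2]$, so
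$$|d_t|+c\le4B. \tag{3}$$

## 3. Main Results

We define regret, reduce it to a sum of temporal differences, and bound that sum for MTD. Running time and lower bounds follow. Technical lemmas are in the appendix. Throughout,
$$L=k\ln(4WXT).$$

### 3.1. Evaluation Criterion

The temporal difference of a fixed vector $\mathbf u$ is $d^{\mathbf u}_t=r_t+\gamma_tV^{\mathbf u}_{t+1}-Q^{\mathbf u}_t(a_t)$. We call $\mathbf u$ a *certificate* for the environment if $\|\mathbf u\|\le W$ and, after every history, all values $Q^{\mathbf u}_t(a)$ lie in $[0,B]$ and
$$\sum_a\pi^{\mathbf u}_t(a)\,\mathbb E_t[\,d^{\mathbf u}_t\mid a_t=a\,]\ \ge\ 0. \tag{4}$$
In words, one step of the policy of $\mathbf u$ delivers, in net reward plus discounted next value, at least the value that $\mathbf u$ promises. Nothing is assumed about other weight vectors. The existence of a certificate implies $WX\ge1$, and hence $L\ge1$.

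With $\gamma_0=0$, the *regret* against $\mathbf u$ is
$$R_T(\mathbf u)=\sum_{t=1}^T\Big((1-\gamma_{t-1})V^{\mathbf u}_t-r_t+\mathrm{KL}(\pi_t\|\mu_t)\Big).$$
In the episodic case, this compares the values promised at the starts of episodes with the total net reward. In the discounted case, it is a regularized form of the regret of Liu and Su (2020).

By Eqn 1, every agent satisfies
$$\mathbb E_t\big[V^{\mathbf u}_t-\gamma_tV^{\mathbf u}_{t+1}-r_t+\mathrm{KL}(\pi_t\|\mu_t)\big]=\mathrm{KL}(\pi_t\|\pi^{\mathbf u}_t)-\mathbb E_t\,d^{\mathbf u}_t. \tag{5}$$
Summing over $t$ gives
$$\mathbb E R_T(\mathbf u)=\mathbb E\sum_{t=1}^T\big(\mathrm{KL}(\pi_t\|\pi^{\mathbf u}_t)-d^{\mathbf u}_t\big)+\mathbb E\,\gamma_TV^{\mathbf u}_{T+1}. \tag{6}$$
An agent that knew a certificate and followed its policy would thus have expected regret at most $B$. Our agent knows none, and must compete with all of them.

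Counterparts of Li's two losses also appear in the analysis:
$$\ell_{\mathcal{TD}}=\sum_{t=1}^Td_t^2,\qquad \ell_{\mathcal P}=\sum_{t=1}^T\psi(\rho_t(\mathbf u)).$$
The second is a total squared relative error between the predictions of the agent and those of $\mathbf u$.

### 3.2. From Regret to Temporal Differences

Fix a certificate $\mathbf u$. The first $T$ actions do not depend on $d_T$, so in the analysis we may redefine $\hat V_{T+1}=V^{\mathbf u}_{T+1}$. Eqn 3 still holds. Let
$$\rho_t=\rho_t(\mathbf u),\qquad \bar\rho_t=e^{V^{\mathbf u}_t-\hat V_t},\qquad \rho'_t=\bar\rho_{t+1}^{\,\gamma_t},\qquad h_t=\Big(\sqrt{\rho_t}-\sqrt{\rho'_t}\Big)^2 .$$
The definitions give two identities:
$$\rho_t=\bar\rho_t\,\frac{\pi^{\mathbf u}_t(a_t)}{\pi_t(a_t)},\qquad d_t=d^{\mathbf u}_t+\ln\frac{\rho_t}{\rho'_t}. \tag{7}$$

The first says that $\rho_t$ is, up to a factor known before the action is drawn, an importance weight for the certificate's policy. Consequently
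$$\mathbb E_t\rho_t=\bar\rho_t,\qquad \mathrm{KL}(\pi_t\|\pi^{\mathbf u}_t)=\ln\bar\rho_t-\mathbb E_t\ln\rho_t,\qquad \mathbb E_t[\rho_td^{\mathbf u}_t]\ge0,$$
where the inequality is Eqn 4. Substituting the middle equality and the second identity of Eqn 7 into Eqn 6 yields
$$\mathbb ER_T(\mathbf u)\le B+\mathbb E\sum_{t=1}^T\big(\ln\bar\rho_t-\ln\rho'_t-d_t\big).$$
Multiplying the second identity by $\rho_t$ and applying Lemma A.1(1) yields
$$0\le\mathbb E\sum_{t=1}^T\big(\rho_td_t-\bar\rho_t+\rho'_t-h_t\big).$$
Adding these two inequalities, we obtain
$$\mathbb ER_T(\mathbf u)+\Gamma\ \le\ B+\mathbb E\sum_{t=1}^Td_t(\rho_t-1), \tag{8}$$
where
$$\Gamma=\mathbb E\sum_{t=1}^T\big(\varphi(\bar\rho_t)-\varphi(\rho'_t)+h_t\big).$$
By Lemma A.2, $\Gamma\ge0$ always, and $\Gamma\ge\mathbb E\ell_{\mathcal P}/M$ in the discounted and episodic cases.

### 3.3. Regret of MTD

We now bound the sum in Eqn 8 on every individual sequence. Assume $\eta\le1/(480B)$. To allow for approximate computation, we use only two properties of $\mathbf w_t$: it lies in the support of $P_t$, and
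$$\big|\mathbb E_{\mathbf w\sim P_t}\,\rho_t(\mathbf w)-1\big|\le\frac1{10T}. \tag{9}$$
For the exact mean, the left side is zero.

The potential is the logarithm of the total mass of a weight function. Step 1 cannot increase it. Under $P_t$, the variable $\rho_t(\mathbf w)$ is positive and has a log-concave density, because linear images preserve log-concavity. By Eqn 3 and Lemma A.3, the update in Eqn 2 increases the potential by at most
$$\frac{\eta|d_t|}{10T}+2\eta\,\big(120\,\eta\,(|d_t|+c)^2-c\big)_+ ,$$
where $(\cdot)_+$ denotes the positive part.

To bound the final mass from below, consider the ball of radius $1/(2XT)$ around $\mathbf u$. It lies in the initial ball and occupies a fraction $e^{-L}$ of its volume. Each of its points satisfies $|(\mathbf w-\mathbf u)^\top\mathbf x_t(a)|\le1/(2T)$, so step 1 never removes any of them. Since $\mathbf w_t^\top\mathbf x_t\ge1/2$ and $\mathbf u^\top\mathbf x_t\ge1$, these points also satisfy
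$$|\rho_t(\mathbf w)-\rho_t|\le\frac1T,\qquad \big|\sqrt{\rho_t(\mathbf w)}-\sqrt{\rho_t}\big|\le\frac{|(\mathbf w-\mathbf u)^\top\mathbf x_t|}{\sqrt{(\mathbf w_t^\top\mathbf x_t)(\mathbf u^\top\mathbf x_t)}}\le\frac1T .$$
Hence $G_t(\mathbf w)\ge G_t(\mathbf u)-5B/T$ on the small ball. The total change in each of the two potentials is therefore at least $-L+\eta\sum_t(G_t(\mathbf u)-5B/T)$, where the sum runs over steps of the corresponding parity.

Compare the upper and lower bounds, add over both parities, and use $6B\le L/\eta$. This gives
$$\sum_{t=1}^Td_t(\rho_t-1)\ \le\ c\,\ell_{\mathcal P}+\frac{3L}\eta+2\sum_{t=1}^T\big(120\,\eta\,(|d_t|+c)^2-c\big)_+ . \tag{10}$$
Two choices of parameters now give the upper bounds.

**Theorem 3.1.** *Let $c=0$ and $\eta\le1/(480B)$. For every environment, with arbitrary discounts, and every certificate $\mathbf u$, MTD satisfies*
$$\mathbb ER_T(\mathbf u)\le B+\frac{3L}\eta+240\,\eta\,\mathbb E\ell_{\mathcal{TD}}.$$
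*With $\eta=\min\{1,\sqrt{L/T}\}/(480B)$, it satisfies $\mathbb ER_T(\mathbf u)\le1500\,B\sqrt{LT}$.*

*Proof.* The first bound follows from Eqns 8 and 10. If $L\le T$, the second follows from the first and $\ell_{\mathcal{TD}}\le16B^2T$. Otherwise it follows because each step contributes at most $5B$ to the regret. ∎

**Theorem 3.2.** *Let $c=1/(2M)$ and $\eta=c/(1920B^2)$. For every discounted or episodic environment and every certificate $\mathbf u$, MTD satisfies*
$$\mathbb ER_T(\mathbf u)+\frac{\mathbb E\ell_{\mathcal P}}{2M}\ \le\ 12000\,B^2M\,k\ln(4WXT).$$

*Proof.* By Eqn 3, the last sum in Eqn 10 vanishes. Eqn 8 and Lemma A.2 then bound the left side by $B+3L/\eta=B+11520B^2ML$. ∎

### 3.4. Running Time of MTD

The only expensive operation is computing $\mathbf w_t$. We count real arithmetic operations and use the following consequence of Lovász and Vempala (2006), with the starting point supplied by the ellipsoid method. Let a convex body have a separation oracle, contain a ball of radius $r$, and lie in a known ball of radius $R$. Let $F$ be an efficiently computable concave function on it with $|F|\le D$, where $D\ge1$. Then the density proportional to $e^F$ can be sampled within total variation $\varepsilon$ in time polynomial in $k$, $\ln(RD/r)$ and $1/\varepsilon$.

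For $P_t$, Section 3.3 allows $r=1/(2XT)$ and $R=2W$. Since $\rho_t(\mathbf w)\le4WX$ on the support, we may take $D=4WXT$.

**Theorem 3.3.** *MTD has a randomized implementation whose running time is polynomial in $k$, $T$, $\ln(WX)$ and the size of the largest menu. Its expected regret exceeds the regret bounds $1500B\sqrt{LT}$ and $12000B^2ML$ by at most $12B$.*

*Proof.* Let $\mathbf w_t$ be the average of $n=400kT^4$ independent samples from $P_t$. Suppose first that the samples are exact, with mean $\bar{\mathbf w}$ and covariance $\Sigma$. The squared norm of $\Sigma^{-1/2}(\mathbf w_t-\bar{\mathbf w})$ has expectation $k/n$. By Markov's inequality, the norm is at most $1/(20T)$ except with probability $T^{-2}$.

For every $\mathbf x$ in the menu, fact (i) preceding Lemma A.3 gives $\mathbf x^\top\Sigma\mathbf x\le(\bar{\mathbf w}^\top\mathbf x)^2$. Outside the exceptional event we thus have $|(\mathbf w_t-\bar{\mathbf w})^\top\mathbf x|\le\bar{\mathbf w}^\top\mathbf x/(20T)$. This implies Eqn 9 whichever action is drawn.

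Consider an ideal agent that samples exactly and substitutes $\bar{\mathbf w}$ in the exceptional event. Theorems 3.1 and 3.2 apply to it. An agent whose samples have total variation error $1/(nT^2)$ can be coupled to agree with it throughout, except with probability $2/T$. Both regrets lie in $[-BT,5BT]$, so their expectations differ by at most $12B$. ∎

### 3.5. Lower Bounds

In the discounted case, Theorem 3.2 is nearly optimal in all of its parameters. An environment can test each coordinate of $\mathbf u$ at about $\ln(WX)$ successive scales. At each scale, the agent must pay about $B^2/(1-\gamma)$ to learn whether an unlikely action is worthwhile.

**Theorem 3.4.** *There are absolute constants $B_0,C>0$ for which the following holds. Let $B\ge B_0$, $k\ge2$, $0\le\gamma<1$,*
$$6\ln(kB)\le\ln(WX)\le6B,\qquad T\ge kB^4/(1-\gamma)^2 .$$
*For every agent there are a discounted environment, with at most two actions per menu, and a certificate $\mathbf u$ such that*
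$$\mathbb ER_T(\mathbf u)\ \ge\ \frac{B^2k\ln(WX)}{C\,(1-\gamma)\ln^3B}.$$

*Proof.* Index the coordinates by $0,\dots,k-1$, and set $u_0=1$. Let $m=\lfloor\ln(WX)/(6\ln B)\rfloor$, so that $1\le m\le B$. For $i=1,\dots,k-1$ in turn, use Lemma A.4 to choose $u_i$ and a segment of the environment. In each application, treat the earlier segments as part of the agent's internal randomness. Fill the remaining time with idle steps, as defined in that lemma's proof. The regrets of the segments add up to the stated bound.

The features have norm at most $B^2$, and $\|\mathbf u\|\le\sqrt k\,(4B^2)^{m-1}$. The product of these is at most $\sqrt k\,B^{3m}\le\sqrt{kWX}\le WX$. Scaling features and weights by reciprocal factors meets both norm constraints. ∎

The logarithm in Eqn 1 cannot be dropped. The next construction adapts the known hardness of bandits with rectified linear rewards (K. Dong et al., 2021).

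**Theorem 3.5.** *Suppose certificates are defined with $Q^{\mathbf u}_t(a)=\mathbf u^\top\mathbf x_t(a)$ instead. Let $\gamma=0$, $X=1$, $W=B$ and $n=\lfloor\min\{k/2,B/8\}\rfloor\ge1$. For every agent and every $T\le e^{n/8}/4$, some environment and certificate give $\mathbb ER_T(\mathbf u)\ge BT/16$.*

*Proof.* The actions are the strings in $\{0,1\}^n$, and $\mu_t$ is uniform. Let $\mathbf x(a)$ be the concatenated one-hot codes of the bits of $a$, divided by $\sqrt n$. Draw $a^*$ uniformly and set $\mathbf u=B\mathbf x(a^*)$. Then $Q^{\mathbf u}(a)/B$ is the fraction of bits on which $a$ and $a^*$ agree. The reward for $a$ is $\max\{Q^{\mathbf u}(a),3B/4\}$, so $\mathbf u$ is a certificate. Moreover, $V^{\mathbf u}\ge B-n\ln2\ge7B/8$.

Until a reward exceeds $3B/4$, the agent acts as it would with constant reward $3B/4$, and those actions are independent of $a^*$. By Hoeffding's inequality and a union bound, a larger reward ever occurs with probability at most $Te^{-n/8}\le1/4$. The expected reward per step is therefore at most $13B/16$. The claim follows for some value of $a^*$. ∎

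### 3.6. Discussions

Table 1 compares the two ways of using linear features.

*Table 1. Worst-case expected regret in the discounted case. The lower bounds hold in the parameter ranges of Theorems 3.4 and 3.5.*

| Linear quantity | Upper bound | Lower bound |
|---|---|---|
| $e^Q$ | $O\Big(\dfrac{B^2k\ln(4WXT)}{1-\gamma}\Big)$, in polynomial time | $\Omega\Big(\dfrac{B^2k\ln(WX)}{(1-\gamma)\ln^3B}\Big)$ |
| $Q$ | $O(BT)$, trivially | $\Omega(BT)$ until $T=e^{\Omega(\min\{k,B\})}$ |

If the values fill the range $[0,B]$, then $WX\ge e^B$. A bound polynomial in $WX$, such as those for additive updates in Li (2008), would thus be exponential in $B$. The logarithmic dependence on $WX$ is what makes our guarantee polynomial in the inverse temperature.

Convexity helps to explain the gap between the rows. Multiply the left side of Eqn 4 by $e^{V^{\mathbf u}_t}$. The result is an average of terms
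$$zr+\gamma z\ln(z'/z)-(1-\gamma)z\ln z,$$
where $z$ and $z'$ are linear in $\mathbf u$. Each term is concave, so the certificates form a convex set however the environment randomizes. With linear values they need not.

The analysis also gives each of Li's two losses a role in control. Small temporal differences reduce the regret bound of Theorem 3.1. Prediction errors supply the curvature that makes the bound of Theorem 3.2 logarithmic.

## 4. Examples

This section applies Theorem 3.2 to three settings.

**Markov decision processes.** Let $Q^*$, with values in $[0,B]$, solve the soft Bellman equation
$$Q^*(s,a)=\mathbb E[r+\gamma V^*(s')\mid s,a],\qquad V^*(s)=\ln\sum_a\mu(a|s)e^{Q^*(s,a)},$$
or its episodic version. Let $\pi^*$ be the corresponding policy. If $e^{Q^*}=\mathbf u^\top\mathbf x$ with $\|\mathbf u\|\le W$, then $\mathbf u$ is a certificate.

Approximate realizability is also enough. Suppose $Q^{\mathbf u}\in[0,B]$ and $|Q^{\mathbf u}-Q^*|\le\varepsilon$ everywhere, with $\varepsilon$ known. Add $2\varepsilon$ to the rewards given to MTD, taking $B$ large enough to bound them. Then $\mathbf u$ is a certificate for the modified rewards. Undoing the shift and replacing $V^{\mathbf u}$ by $V^*$ adds at most $3\varepsilon T$ to the regret. Eqn 6, applied to $Q^*$, gives
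$$\mathbb E\sum_{t=1}^T\mathrm{KL}\big(\pi_t\,\|\,\pi^*(\cdot|s_t)\big)\le12000B^2ML+3\varepsilon T .$$
Over complete episodes, the left side is the usual regularized regret. The approximation error is not amplified by the dimension.

**Games with an unobserved opponent.** In a discounted zero-sum Markov game with simultaneous moves, let
$$V^*(s)=\max_\pi\min_b\Big\{\sum_a\pi(a)\,\mathbb E[r+\gamma V^*(s')\mid s,a,b]-\mathrm{KL}(\pi\|\mu(\cdot|s))\Big\},$$
with maximizer $\pi^*(\cdot|s)$. Suppose that
$$e^{V^*(s)}\pi^*(a|s)/\mu(a|s)=\mathbf u^\top\mathbf x(s,a)\in[1,e^B],\qquad \|\mathbf u\|\le W.$$
Then $V^{\mathbf u}=V^*$ and $\pi^{\mathbf u}=\pi^*$, so Eqn 4 holds against every opponent. MTD attains the value of this game with logarithmic regret, without observing or modelling the opponent's actions.

**Rare successes.** Suppose an episode generates a string of length $H$ and ends with reward $B$ for success and $0$ for failure. Then $e^{Q^*}=1+(e^B-1)p$, where $p(s,a)$ is the success probability when the reference policy completes the string. If $p$ is linear in $k$ features, with weights and features of norm at most one, then adding a constant feature gives regret $O(B^2H^2k(B+\ln T))$. This holds even when the reference policy succeeds with probability $e^{-B/2}$. In that case the optimal net reward is at least $B/2$ per episode, while sampling from the reference policy takes exponentially long to find one success.

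## 5. Conclusion

Worst-case TD analysis extends from prediction to KL-regularized control when the linear function approximates desirability. A multiplicative update then explores efficiently in any environment that has a certificate. It runs in polynomial time, and its discounted regret is minimax optimal up to logarithmic factors.

Several questions remain. Our bounds hold in expectation and concern the regularized objective. The constants and the sampling cost are large, and we report no experiments. We do not know whether the episodic factor $H^2$ is necessary. Finally, both lower bounds use certificates that satisfy only the Bellman inequality, so they do not determine the best rates under exact realizability.

## A. Lemmas and Proofs

**Lemma A.1.** *For $p,q>0$ and $\gamma\in[0,1]$:*

1. *$p\ln(p/q)\ge p-q+(\sqrt p-\sqrt q)^2$. In particular, $\varphi\ge\psi$.*
2. *$\varphi(p^\gamma)\le\gamma\varphi(p)$.*
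3. *$\psi$ is convex and $\psi(p)\le|p-1|$.*

*Proof.* For (1), apply $\ln y\le y-1$ with $y=\sqrt{q/p}$, and then take $p=1$. For (2), the function $v\mapsto\varphi(e^v)$ is convex and vanishes at zero. For (3), use $\psi(p)=p-2\sqrt p+1$ and $|\sqrt p-1|\le\sqrt p+1$. ∎

**Lemma A.2.** *In Eqn 8, $\Gamma\ge0$. In the discounted and episodic cases, $\Gamma\ge\mathbb E\ell_{\mathcal P}/M$.*

*Proof.* By Lemma A.1(2) and $\bar\rho_{T+1}=1$,
$$\Gamma\ge\mathbb E\sum_{t=1}^T\big((1-\gamma_t)\varphi(\bar\rho_{t+1})+h_t\big)\ge0 .$$
The discounted claim follows because
$$\psi(\rho_t)\le2h_t+2\psi(\rho'_t)\le2h_t+2\varphi(\bar\rho_{t+1}).$$

In the episodic case, let $I_j$ be the set of times $t\le T$ that are the $j$th step of an episode. Define
$$N_j=\mathbb E\sum_{t\in I_j}\psi(\rho_t),\qquad D_j=\mathbb E\sum_{t\in I_j}h_t,$$
so that $N_{H+1}=0$. Consider $t\in I_j$. If $\gamma_t=0$ or $t=T$, then $\psi(\rho'_t)=0$. Otherwise $t+1\in I_{j+1}$, and Jensen's inequality gives $\psi(\rho'_t)=\psi(\bar\rho_{t+1})\le\mathbb E_{t+1}\psi(\rho_{t+1})$. Thus $\mathbb E\sum_{t\in I_j}\psi(\rho'_t)\le N_{j+1}$.

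Minkowski's inequality now gives $\sqrt{N_j}\le\sqrt{D_j}+\sqrt{N_{j+1}}$. Iterating and applying Cauchy–Schwarz, we get $N_j\le H\sum_iD_i\le H\Gamma$. Summing over $j$ completes the proof. ∎

The next lemma uses two published facts about a real random variable $Z$ with a log-concave density:

(i) If $Z\ge0$, then $\mathbb EZ^2\le2(\mathbb EZ)^2$ (Barlow et al., 1963).

(ii) For $s>1$, $\Pr\big(|Z|>s\sqrt{\mathbb EZ^2}\big)\le e^{1-s}$ (Lovász & Vempala, 2007, Section 5).

**Lemma A.3.** *Let $\rho>0$ have a log-concave density, with $|\mathbb E\rho-1|\le\delta\le1/10$. If $\zeta\ge0$ and $|\xi|+\zeta\le1/120$, then*
$$\ln\mathbb E\,e^{\xi(\rho-1)-\zeta\psi(\rho)}\le|\xi|\delta+2\big(120(|\xi|+\zeta)^2-\zeta\big)_+ .$$

*Proof.* Let $Y=\rho-1$ and $\sigma^2=\mathbb EY^2$. By (i), $\sigma^2\le2(\mathbb E\rho)^2-2\mathbb E\rho+1\le1.22$. By (ii), $|Y|/\sigma$ is stochastically dominated by $1+U$, where $U$ is exponential with mean one. Therefore
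$$\mathbb E|Y|^3\le16\sigma^3,\qquad \mathbb E\big[Y^2e^{|Y|/120}\big]\le\sigma^2\,\mathbb E\big[(1+U)^2e^{(1+U)/100}\big]\le6\sigma^2 .$$
We have $Y^2=\sqrt{\psi(\rho)}\cdot|Y|(\sqrt\rho+1)$ and $(\sqrt\rho+1)^2\le4+2|Y|$. Cauchy–Schwarz thus gives
$$\mathbb E\psi(\rho)\ge\frac{\sigma^4}{4\sigma^2+32\sigma^3}\ge\frac{\sigma^2}{40}.$$
Combining these estimates, $\mathbb E[Y^2e^{|Y|/120}]\le240\,\mathbb E\psi(\rho)$.

By Lemma A.1(3), the exponent in the statement has absolute value at most $(|\xi|+\zeta)|Y|$. Using $e^y\le1+y+\frac12y^2e^{|y|}$, we obtain
$$\mathbb E\,e^{\xi Y-\zeta\psi(\rho)}\le1+|\xi|\delta+\big(120(|\xi|+\zeta)^2-\zeta\big)\mathbb E\psi(\rho).$$
The claim follows from $\mathbb E\psi(\rho)\le\sigma\le2$ and $\ln y\le y-1$. ∎

**Lemma A.4.** *Let $B$ exceed a sufficiently large absolute constant, and let $1\le m\le B$ be an integer. Put*
$$\alpha=1-\gamma,\qquad\Delta=2\ln B,\qquad S=\frac{B^2}{64\alpha\Delta^2}.$$
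*Let $u_0=1$ and $i\ge1$. For every agent there are a value $u_i\in[0,(4B^2)^{m-1}]$ and an environment segment of at most $B^4/\alpha^2$ steps with these properties:*

1. *Its features use only coordinates $0$ and $i$ and have norm at most $B^2$.*
2. *Throughout it, $Q^{\mathbf u}_t\in[0,B]$ and Eqn 4 holds, provided that the menu following the segment has $V^{\mathbf u}\ge0$.*
3. *It contributes at least $mS/4$ to the expected regret.*

*Proof.* **A two-state problem.** At the *hub*, the actions are *wait* and *try*. At the *trial* state, the only action is try. Waiting pays zero and stays at the hub. Trying pays $\pm B$ with mean $y$, and independently moves to the hub with probability $\alpha$ and to the trial state otherwise.

Let $q(\text{wait})=\gamma$ and $q(\text{try})=\Delta$. Define the reference probability $\nu$ of trying at the hub by $(1-\nu)e^\gamma+\nu e^\Delta=e$. Then $0<\nu\le3\alpha/B^2$. The state values induced by $q$ are $1$ at the hub and $\Delta$ at the trial state. The function $q$ solves the soft Bellman equation when $y$ equals
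$$y_1=\Delta-\gamma(\alpha+\gamma\Delta)\in[\alpha\Delta,\,2\alpha\Delta].$$
We also use the smaller mean $y_0=\alpha/2$.

**The segment.** There are $m$ phases. Each starts at the hub and runs the two-state problem for $N=\lceil80mS/\alpha\rceil$ *ordinary* steps. A *closing* step then shows the current state's menu and pays $\Delta$ for any action. The total length is $m(N+1)\le B^4/\alpha^2$.

Let $\mathbf b_0$ and $\mathbf b_i$ be standard basis vectors. In phase $j$, the features are
$$\mathbf x(a)=\mathbf b_0+\frac{e^{q(a)}-1}{\theta_j}\,\mathbf b_i,\qquad\theta_j=(4B^2)^{m-j}.$$
In *world $0$*, $u_i=0$ and every phase has mean $y_0$. In *world $j\ge1$*, $u_i=\theta_j$, the phases before $j$ have mean $y_0$, and phase $j$ has mean $y_1$. The rest of the segment is then replaced by *idle* steps, which have one action, feature $\mathbf b_0$ and reward zero.

**The certificate condition.** In phase $j$, let $\lambda=u_i/\theta_j\in[0,1]$. The action and state values of $\mathbf u$ are obtained from those of $q$ by applying
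$$g(v)=\ln(1-\lambda+\lambda e^v).$$
They lie in $[0,\Delta]$, so Eqn 4 holds at closing steps. It clearly holds at idle steps. In a phase with mean $y_1$, we have $\lambda=1$, and $d^{\mathbf u}_t$ has conditional mean zero for each action at ordinary steps.

In a phase with mean $y_0$, we have $\lambda\le1/(4B^2)$, so $g(\Delta)\le1/4$. Trying has mean temporal difference at least $y_0-(1-\gamma^2)g(\Delta)\ge0$. Waiting has temporal difference $\gamma g(1)-g(\gamma)\ge0$, because $g$ is convex and $g(0)=0$.

**Regret in a phase with mean $y_0$.** Call a try at the hub during an ordinary step an *attempt*, and let $J$ count the attempts in the phase. Each attempt starts a run of tries of expected length at most $1/\alpha$. We use the variational inequality
$$\mathrm{KL}(\pi\|\pi')\ge\mathbb E_\pi f-\ln\mathbb E_{\pi'}e^f. \tag{11}$$
Taking $f$ to be the indicator of trying gives $\mathrm{KL}(\pi_t\|\mu_t)\ge\pi_t(\text{try})-2\nu$ at the hub. Since $V^{\mathbf u}_t\ge0$, the expected regret of the phase is at least
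$$\mathbb EJ-2\nu N-\frac{y_0\,\mathbb EJ}\alpha-\Delta\ \ge\ \frac{\mathbb EJ}2-\frac S4. \tag{12}$$
The last step uses $2\nu N\le486S/B$ and the fact that $B$ is large. If $\mathbb EJ\ge S$ in every phase of world $0$, that world proves the lemma.

**Regret when some phase is underexplored.** Otherwise, some phase $j$ has $\mathbb EJ<S$ in world $0$. Up to the end of that phase, the observations in worlds $0$ and $j$ differ only in the rewards for its tries. The relative entropy of one such reward is at most $2(y_1/B)^2$. By the chain rule, the relative entropy of the history in world $0$ with respect to that in world $j$ is at most
$$\frac S\alpha\cdot\frac{8\alpha^2\Delta^2}{B^2}=\frac18 .$$
Markov's and Pinsker's inequalities then show that $\Pr(J<4S)\ge1/2$ in world $j$.

We work in world $j$ from now on. Summing Eqn 5 over the ordinary steps of phase $j$ shows that its expected regret is at least
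$$\mathbb E\sum_{t\text{ ordinary}}\mathrm{KL}(\pi_t\|\pi^{\mathbf u}_t)-1-\Delta.$$
At the hub, $\pi^{\mathbf u}_t(\text{try})\ge1-e^{-\alpha}\ge\alpha/2$. Eqn 11, with $f$ equal to $-\ln2$ times the indicator of trying, gives
$$\mathrm{KL}(\pi_t\|\pi^{\mathbf u}_t)\ge\alpha/4-\pi_t(\text{try}).$$

Call an ordinary step *early* if fewer than $4S$ attempts precede it in the phase. The expected number of early steps is at least $N/2$. At most $5S$ of them are attempts, so in expectation at most $5S/\alpha$ of them occur at the trial state. Keeping only the early hub steps in the sum of relative entropies, we bound its expectation below by
$$\frac\alpha4\Big(\frac N2-\frac{5S}\alpha\Big)-5S\ge3mS .$$
By Eqn 12, each earlier phase contributes at least $-S/4$. Idle steps contribute zero. The total in world $j$ is therefore at least $3mS-1-\Delta-mS/4\ge mS/4$. ∎
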